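# Few Statistics, Many Moments: Optimal Closure of Phase Retrieval Dynamics under Power-Law Data

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional learning dynamics are usually analyzed by reducing them to a few summary statistics. For phase retrieval with covariance eigenvalues $\lambda_i\propto i^{-a}$, $a>1$, Braun, Loureiro, Minh and Imaizumi (2025) found that the two equations of the isotropic case turn into an infinite hierarchy. We determine how far this hierarchy can be compressed. In large dimension, predicting the overlap and the energy to accuracy $\varepsilon$ at all times takes

$$\Big(\frac{2a}{\pi^2(a-1)}+o(1)\Big)\log^2\frac1\varepsilon$$

statistics. The lower bound holds for arbitrary continuous statistics and arbitrary prediction rules. An explicit closed system of quadratic ODEs attains it, and also follows randomly initialized trajectories from escape to convergence. The moments that make up the hierarchy are exponentially less efficient: however it is closed, $\varepsilon^{-a/((a-1)(a+2))}$ levels are needed, up to logarithms, and this exponent is sharp.

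## 1 Introduction

A solvable model of learning replaces many weights by a few order parameters that obey closed equations (Saad and Solla, 1995). With isotropic Gaussian inputs, symmetry supplies these order parameters. With anisotropic inputs, each differentiation brings in another power of the covariance, and the equations do not close.

Braun et al. (2025) study this obstacle in phase retrieval,

$$y=\langle x,w^\star\rangle^2,\qquad x\sim\mathcal N(0,Q),$$

where $Q$ has a power-law spectrum. From the form of the equations, they conclude that no finite-dimensional closure exists. They therefore work in $\ell^2$ and use a different approximation in each phase of training.

This leaves two possibilities open. Statistics other than moments might close the system, and a small system might be accurate without being exact. Hence our question:

> *How many summary statistics are needed to predict the entire trajectory to a given accuracy, and do the moments achieve this number?*

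### 1.1 Contributions

- **A lower bound for every reduction.** Fewer than about $\frac{2a}{\pi^2(a-1)}\log^2(1/\varepsilon)$ continuous statistics cannot predict the dynamics, even if they are tailored to $Q$ and $w^\star$ (Theorem 1).
- **An optimal closure.** One quadratic ODE system attains this count, including the constant, uniformly in time (Theorem 2).
- **The cost of moments.** The best prediction from $k$ levels of the hierarchy has error $k^{-(a+2)(a-1)/a}$ up to logarithms (Theorem 3). For $a=2$, about $\varepsilon^{-1/2}$ moments do the work of $\frac4{\pi^2}\log^2(1/\varepsilon)$ well-chosen statistics.

### 1.2 Other related work

**Order parameters for structured data.** Yoshida and Okada (2019) close such a hierarchy exactly, using one level per distinct eigenvalue. Worschech and Rosenow (2024) study order-parameter equations under power-law spectra. Goldt et al. (2020) and Collins-Woodfin et al. (2024) use function-valued order parameters, namely spectral densities and resolvents. Xu et al. (2026) justify the truncation of a moment hierarchy on a fixed time interval. We know of no earlier quantitative lower bound covering all approximate closures of these dynamics.

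**Rational approximation and long memory.** Root-exponential rates go back to Newman (1964), and our nodes are those of Ganelius (1979). Braess and Hackbusch (2005) obtain such rates for exponential sums. The closest lower bound is that of Song (2026): a *linear* state-space model needs $\Theta(\log^2(1/\varepsilon))$ states to reproduce a power-law memory kernel, with unmatched constants. Here the dynamics are nonlinear, the competing models are unrestricted, and the constant is exact.

**Widths, inverse problems and polynomial methods.** Our use of the Borsuk–Ulam theorem follows DeVore, Howard and Micchelli (1989). The logarithmic resolution of Laplace inversion was analyzed by McWhirter and Pike (1978). Yang (2026) studies what an exact learning curve identifies in a quadratic network. The exponent in Theorem 3 coincides with that of conjugate gradients on power-law spectra, shown to be tight by Velikanov and Yarotsky (2024). The idea of placing roots at the top eigenvalues comes from that literature.

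### 1.3 Notations

Throughout, $\beta=1-1/a$, $0<\varepsilon\le e^{-2}$ and $\ell=\log(1/\varepsilon)$. The Euclidean norm is $\|\cdot\|$, and $x_I$ is the restriction of $x$ to an index set $I$. We also use the norm

$$|w|_{\rm av}=\max_{k\le d}\Big(\frac1k\sum_{i\le k}w_i^2\Big)^{1/2}.$$

For a signed measure $\mu$, we write $\hat\mu(x)=\int e^{-\lambda x}d\mu(\lambda)$ and $\|\hat\mu\|_\infty=\sup_{x\ge0}|\hat\mu(x)|$. Unless stated otherwise, constants $c,C>0$ depend only on $a$ and on the constant $A$ below. They never depend on $d$ or $\varepsilon$.

## 2 Problem Setup

**Data distribution.** Let $Q=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, where $\lambda_i=i^{-a}/H$ and $H=\sum_{j\le d}j^{-a}$. Put $\theta=Q^{1/2}w^\star$ and assume $\|\theta\|=1$. Summation by parts gives, for every $w$ and every $x>0$,

$$\|Q^{1/2}w\|\le|w|_{\rm av},\qquad \sum_{\lambda_i\le x}\lambda_iw_i^2\le|w|_{\rm av}^2\sum_i\min(\lambda_i,x)\le C|w|_{\rm av}^2\,x^\beta.\tag{2.1}$$

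**Assumption 1.** For some $A\ge1$, we have $|w^\star|_{\rm av}\le A$ and $|w_1^\star|\ge1/A$. Moreover, $\|w^\star_I\|^2\ge|I|/A$ for every integer interval $I\subset[1,d]$ with $|I|\ge A\log(2\max I)$.

The teacher of Braun et al. is $w^\star=g/\|Q^{1/2}g\|$ with $g\sim\mathcal N(0,I_d)$. It satisfies the assumption with probability at least $1-\delta$, for some $A=A(a,\delta)$. Indeed, $\sqrt{\lambda_1}|g_1|\le\|Q^{1/2}g\|\le|g|_{\rm av}$, and $|g|_{\rm av}$ is tight by the strong law of large numbers. The last condition follows by summing $\mathbb P(\chi_n^2\le n/2)\le e^{-n/16}$ over intervals.

**Model and optimization.** Write $z=Q^{1/2}w$. The overlap is $u=\langle z,\theta\rangle$ and the energy is $s=\|z\|^2$. The population loss is

$$\mathcal L=\mathbb E\big(\langle x,w\rangle^2-y\big)^2=3(1-s)^2+4(s-u^2)=\tfrac83+3\big(s-\tfrac13\big)^2-4u^2,$$

and the gradient flow $\dot w=-\nabla\mathcal L(w)$ reads

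$$\dot z=Q\,[\,4(1-3s)z+8u\theta\,].\tag{2.2}$$

**Initial states.** For $T\ge1$, consider the states that escape by time $T$:

$$\mathcal W_T=\{w_0:\ |w_0|_{\rm av}\le2A,\ \ \mathcal L(w(T))\le1\}.$$

By (2.1), $\mathcal W_T$ contains the ball $|w_0-w^\star|_{\rm av}\le1/10$. It also covers the random initialization of Braun et al., whose escape time we rederive in the form we need.

**Proposition 1.** *Let $\delta>0$ and $d\ge C_\delta$. A uniform point of $\mathbb S^{d-1}$ lies in $\mathcal W_T$ for $T=C_\delta\log d$, with probability at least $1-\delta$. Moreover, $\mathcal W_C$ contains a cap of $\mathbb S^{d-1}$ of radius $c$.*

**Closure dimension.** For a set $\mathcal W$ of initial states, let $N(\varepsilon,\mathcal W)$ be the least $n$ for which there are a continuous map $\Phi:\mathcal W\to\mathbb R^n$ and an arbitrary map $\Pi:\mathbb R^n\times[0,\infty)\to\mathbb R^2$ such that

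$$\big\|(u(t),s(t))-\Pi(\Phi(w_0),t)\big\|\le\varepsilon\qquad\text{for all }w_0\in\mathcal W,\ t\ge0.\tag{2.3}$$

Both maps may depend on $Q$, $w^\star$ and $\varepsilon$. The definition covers every ODE, delay equation or Volterra equation that is initialized from $n$ continuous statistics. For isotropic inputs, two statistics suffice.

## 3 Closing the Hierarchy by Interpolation

### 3.1 The hierarchy and the driven flow

The moments $u^{(k)}=w^\top Q^kw^\star$ and $s^{(k)}=w^\top Q^kw$ form the hierarchy of Braun et al.:

$$\dot u^{(k)}=4(1-3s)u^{(k+1)}+8u\,w^{\star\top}Q^{k+1}w^\star,\qquad \dot s^{(k)}=8(1-3s)s^{(k+1)}+16u\,u^{(k+1)}.$$

Like them, we start from Duhamel's formula. Replace $(u,s)$ in (2.2) by any continuous pair $(\bar u,\bar s)$, which we call a *drive*. The solution is

$$\tilde z(t)=E_t(Q)z_0+F_t(Q)\theta,\tag{3.1}$$

where

$$\tau(t)=4\int_0^t(3\bar s-1),\qquad E_t(\lambda)=e^{-\lambda\tau(t)},\qquad F_t(\lambda)=8\lambda\int_0^te^{-\lambda(\tau(t)-\tau(r))}\bar u(r)\,dr.$$

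### 3.2 A family of closed systems

Let $\omega$ be a real rational function whose zeros $\sigma_1,\dots,\sigma_M$ are simple and lie in $(0,2]$, and whose poles, if any, are negative. Define

$$\phi_j(\lambda)=\frac{\omega(\lambda)}{\omega'(\sigma_j)(\lambda-\sigma_j)},\qquad P_j=\langle\theta,\phi_j(Q)\theta\rangle.$$

Starting from the statistics $U_j(0)=\langle z_0,\phi_j(Q)\theta\rangle$ and $S_j(0)=\langle z_0,\phi_j(Q)z_0\rangle$, solve the $2M$ equations

$$\dot U_j=\sigma_j\big[4(1-3\bar s)U_j+8\bar uP_j\big],\qquad \dot S_j=\sigma_j\big[8(1-3\bar s)S_j+16\bar uU_j\big],\tag{3.2}$$

where $\bar u=\sum_jU_j$ and $\bar s=\sum_jS_j$.

If $\omega$ is a polynomial, (3.2) is the hierarchy truncated at level $M$ and closed by pretending that $\omega(Q)=0$. In general, its accuracy is governed by

$$\mathrm{err}(\omega)=\sum_{n\ge0}(n+1)\,2^{-\beta n}\max\{|\omega(\lambda_i)|:2^{-n-1}<\lambda_i\le2^{-n}\},$$

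where an empty maximum is zero.

**Proposition 2.** *There are constants $C_0,C$ with the following property. Let $T\ge1$, $0<\psi\le1/(2T)$ and $0<c_0\le1$. Suppose that*

$$|\omega|\ge c_0\ \text{ on the rays }\arg\zeta=\pm(\tfrac\pi2-\psi),\qquad|\omega|\ge e^{C_0T}\ \text{ on }|\zeta|=8.$$

*Suppose also that $\eta:=C\,\mathrm{err}(\omega)/(c_0\psi^2)\le1$. Then for every $w_0\in\mathcal W_T$ the solution of (3.2) is global, and $|\bar u-u|+|\bar s-s|\le\eta$ at all times.*

## 4 Main Results: The Size of an Accurate Closure

### 4.1 Arbitrary statistics

Put $\Psi(x,y)=x^2-(x-y)_+^2$ and

$$N_\star=\frac{2a}{\pi^2(a-1)}\,\Psi\big(\ell,(a-1)\log d\big).$$

For $\varepsilon\ge d^{1-a}$, this equals $\frac{2a}{\pi^2(a-1)}\ell^2$. For large $d$, that range includes the accuracies $\varepsilon\gtrsim d^{-(a-1)/2}$ considered by Braun et al.

**Theorem 1 (Lower bound).** *Let $\mathcal W\subset\mathcal W_T$ and $r>0$. There is a constant $C=C(a,A,T,r)$ such that:*

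1. *If $\mathcal W$ contains an $|\cdot|_{\rm av}$-ball of radius $r$, then $N(\varepsilon,\mathcal W)\ge N_\star-C\ell\log\ell$.*
2. *If $\mathcal W$ contains a cap of $\mathbb S^{d-1}$ of radius $r$ and $\varepsilon\ge d^{1/2-a}$, then $N(\varepsilon,\mathcal W)\ge\frac{2a}{\pi^2(2a-1)}\ell^2-C\ell\log\ell$.*

**Theorem 2 (Optimal closure).** *For all $\varepsilon$, $d$ and $T\ge1$, there is an explicit $\omega$ for which (3.2) has at most $N_\star+C(\ell\log\ell+T)$ equations and*

$$\sup_{w_0\in\mathcal W_T}\ \sup_{t\ge0}\ \big(|\bar u(t)-u(t)|+|\bar s(t)-s(t)|\big)\le\varepsilon.$$

Together, the theorems give, for fixed $T$ and uniformly in $d$,

$$N(\varepsilon,\mathcal W_T)=N_\star+O(\ell\log\ell).$$

**Remark 1.**

- **Random initialization.** By Proposition 1, following a randomly initialized trajectory costs only $O(\log d)$ additional equations.
- **Exact closure.** If no $w_i^\star$ vanishes, the first bound of Lemma 5 shows that the curve $(u,s)$ determines $w_0\in\mathcal W_T$. By invariance of domain, an exact closure then needs $d$ statistics. This proves the non-closure claim of Braun et al.
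- **Mean-squared error.** For fixed $T$ and small $\varepsilon$, inserting $(\bar u,\bar s)$ into (3.1) recovers each $w_i(t)$ within $C\varepsilon(|w_{0,i}|+|w_i^\star|)$, by Lemma 2. Hence it recovers $d^{-1}\|w(t)\mp w^\star\|^2$ within $C\varepsilon$. This step uses the full vector $w_0$.

### 4.2 Moments

Let $\mathcal E_k$ be the least error achievable in (2.3) on $\mathcal W_T$ when $\Phi=(u^{(j)},s^{(j)})_{j\le k}$ and $\Pi$ is arbitrary.

**Theorem 3 (Cost of the hierarchy).** *Let $\chi=(a+2)(a-1)/a$. With constants that also depend on $T$, for $k\ge C$ and $d\ge Ck^{1+2/a}\log k$,*

$$c\,k^{-\chi}(\log k)^{1-a}\le\mathcal E_k\le C\,k^{-\chi}\log k.$$

*The upper bound is attained by (3.2) with a polynomial $\omega$.*

## 5 Proof Outline

### 5.1 The closure

**Step 1: Lifting.** A solution of (3.2) is a drive, so it defines a trajectory (3.1) in $\mathbb R^d$. This trajectory follows the gradient flow, except that it misreads its own overlap and energy. The misreading is an interpolation error of size about $\mathrm{err}(\omega)$.

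**Step 2: Stability.** Grönwall's inequality covers the escape. Afterwards, the error obeys a Volterra equation whose resolvent has mass $2/3$ for every spectrum, so errors do not accumulate.

**Step 3: Choice of nodes.** The eigenvalues near $\lambda$ carry mass $\lambda^\beta$, so we need $|\omega(\lambda)|\approx\varepsilon\lambda^{-\beta}$. This takes $\frac2{\pi^2}\log(\lambda^\beta/\varepsilon)$ zeros per unit of $\log\lambda$, and $N_\star/2$ zeros in total.

### 5.2 The lower bounds

**Step 1: Removing the nonlinearity.** Two trajectories with close curves have almost the same drive. Formula (3.1) then shows that the spectral measures of their initial states have close Laplace transforms. Only logarithmic factors are lost, which preserves the constant.

**Step 2: Reading spectral bands.** These transforms reveal the overlap and the energy in about $N_\star/2$ narrow bands. The resulting $N_\star$ quantities can be varied independently, and the Borsuk–Ulam theorem applies. For moments, we instead build an invisible perturbation from divided differences.

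## 6 Discussion

**Summary.** Power-law anisotropy replaces each of the two isotropic order parameters by $\frac a{\pi^2(a-1)}\log^2(1/\varepsilon)$ of them. Rational functions of $Q$ attain this count, while powers of $Q$ miss it by an exponential margin.

**Limitations.** The lower bounds are worst-case over a neighborhood of initial states, and they do not concern a typical random initialization. Continuity of the statistics is essential, since one discontinuous statistic can encode all of $w_0$. We have not optimized the remainder $O(\ell\log\ell)$ or studied the numerical conditioning of (3.2).

**Future directions.** Predicting the loss alone may take fewer statistics than predicting $(u,s)$. It would also be useful to know the closure dimension of online SGD, and whether every overlap of a multi-index model carries the same cost.

---

Appendix A collects the estimates on the flow and proves Proposition 1. Appendix B proves Proposition 2 and Theorem 2. Appendices C and D prove Theorems 1 and 3. We write $u(x)=\langle x,\theta\rangle$ and $s(x)=\|x\|^2$ for a vector $x$.

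## A Analysis of the Flow

### A.1 Escape and entry

**Lemma 1 (Entry).** *Let $L_0<8/3$, $\delta>0$ and $T\ge1$. Suppose $|w_0|_{\rm av}\le2A$ and $\mathcal L(w(T))\le L_0$. Then $\|z(t)\|\le C$ for all $t$. For one choice of sign, $\|z(t)\mp\theta\|\le\delta$ for all $t\ge C_{\delta,L_0}T$.*

*Proof.* By (2.1), $\mathcal L(w_0)\le C$. The loss decreases and dominates $3(1-s)^2$, so $z$ is bounded. With $g=4(3s-1)z-8u\theta$,

$$\dot{\mathcal L}=-\langle g,Qg\rangle=-\|\dot w\|^2,\qquad\|g\|^2=144u^2(s-1)^2+16(3s-1)^2(s-u^2).$$

On $\{u^2\le s\le C\}$, the last expression vanishes only where $\mathcal L\in\{0,8/3,3\}$. Fix $\delta'>0$. By compactness, $\|g\|\ge2c_1$ whenever $\delta'\le\mathcal L\le L_0$, with $c_1=c_1(\delta',L_0)>0$.

Cauchy–Schwarz gives $\|w(t)-w_0\|^2\le Ct$. Together with (2.1), this bounds the norm of $g$ on $\{i:\lambda_i\le x\}$ by $C(x^{\beta/2}+\sqrt{xt})$. Take $x=c_2/t$, with $c_2$ so small that the bound is at most $c_1$ for all $t\ge1$. Then $\dot{\mathcal L}\le-3c_1^2c_2/t$ as long as $t\ge T$ and $\mathcal L\ge\delta'$.

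Hence $\mathcal L\le\delta'$ from time $C_{\delta',L_0}T$ on. For small $\delta'$, this forces $s$ and $|u|$ close to $1$, and the sign of $u$ is then constant. ∎

*Proof of Proposition 1.* After changing the signs of coordinates, assume $\theta_i\ge0$ for all $i$. Note that $c\le\theta_1\le1$.

**Step 1: A cone.** Let $z^-$ be the negative part of $z$. Suppose that at some time $t_1$,

$$z_1>0,\qquad\|z^-\|\le\theta_1z_1/2,\qquad\|z\|\le2z_1/\theta_1,\qquad s<1/3.\tag{A.1}$$

Restart (3.1) at $t_1$. While $u>0$ and $s<1/3$, the functions $E_t$ and $F_t$ are nonnegative and nondecreasing in $\lambda$. So the first three inequalities persist. They imply

$$u\ge\theta_1z_1/2\ge\theta_1^2\sqrt s/4,\qquad\dot z_1\ge4\lambda_1\theta_1^2z_1.$$

Thus $s$ reaches $1/3$ within time $C\log(1/z_1(t_1))$. At that moment $\mathcal L\le8/3-\theta_1^4/12$, and Lemma 1 applies.

For large $d$, (A.1) holds at time zero, with $z_1\ge c$, on a cap of radius $c$ around $\frac12e_1+\frac{\sqrt3}2e_d$. This proves the second claim.

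**Step 2: Entering the cone.** Write $\dot w=\mathsf Kw-12sQw$, where $\mathsf K=4Q+8(Qw^\star)(Qw^\star)^\top$. Then $4Q\preceq\mathsf K\preceq12Q$. The top eigenvalue $\rho$ of $\mathsf K$ is at least $\mathsf K_{11}=4\lambda_1+8\lambda_1\theta_1^2$. By interlacing, all others are at most $4\lambda_1$.

Let $v$ be the nonnegative top unit eigenvector and $\xi=Q^{1/2}v$. Since $\xi_i\propto\lambda_i\theta_i/(\rho-4\lambda_i)$, we have $\sqrt{\rho/12}\le\|\xi\|\le\xi_1/\theta_1$.

With probability at least $1-\delta$, we have $\|z_0\|\le C_\delta d^{-1/2}$ and $|\langle v,w_0\rangle|\ge c_\delta d^{-1/2}$. By the symmetry $w\mapsto-w$, assume $\langle v,w_0\rangle>0$. For fixed $t$,

$$z(t)=e^{\rho t}\big(\langle v,w_0\rangle\xi+O(e^{-ct}\|z_0\|)\big)+O_t(\|z_0\|^3).$$

So for large $d$, (A.1) holds at a time $t_1=t_1(\delta)$, with $z_1\ge c_\delta d^{-1/2}$. Step 1 concludes the proof. ∎

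### A.2 Stability

Call a drive *$T_0$-regular*, where $T_0\ge1$, if it is bounded by $C$ and satisfies $\bar s\ge2/3$ after time $T_0$. Such a drive obeys

$$\tau(t)-\tau(r)\ge4(t-r)-CT_0\qquad(0\le r\le t).\tag{A.2}$$

By Lemma 1, the curve $(u,s)$ of any $w_0\in\mathcal W_T$ is $CT$-regular.

**Lemma 2 (Changing the drive).** *If two $T_0$-regular drives differ by at most $\varepsilon$, their solutions from the same $z_0$ satisfy $|\tilde z_i-\tilde z_i'|\le e^{CT_0}\varepsilon(|z_{0,i}|+|\theta_i|)$ at all times.*

*Proof.* By (A.2), a solution of $\dot y=\lambda(-\dot\tau y+f)$ with $0<\lambda\le1$ satisfies $\sup|y|\le e^{CT_0}(|y(0)|+\sup|f|)$. Apply this first to $\tilde z_i'$. Then apply it to $\tilde z_i-\tilde z_i'$, whose forcing is $-12(\bar s-\bar s')\tilde z_i'+8(\bar u-\bar u')\theta_i$. ∎

**Lemma 3 (Errors do not accumulate).** *There is an absolute constant $\delta_0\in(0,1/20]$ with the following property. On an interval $[t_0,t_1]$, let $z$ solve (2.2) and let $\tilde z$ be driven by $(\bar u,\bar s)$. Suppose that on this interval*

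$$\|z-\theta\|\le\delta_0,\qquad\|\tilde z-z\|\le\delta_0,\qquad|\bar u-u(\tilde z)|+|\bar s-s(\tilde z)|\le\eta\le\delta_0.$$

*Then $\|\tilde z-z\|\le C(\eta+\|\tilde z(t_0)-z(t_0)\|)$ on the interval.*

*Proof.* Take $t_0=0$. For a path $X$, let $[X]=(\sum_i\sup_t|X_i(t)|^2)^{1/2}$.

**Step 1: The error equation.** We have

$$\tfrac d{dt}(z_i-\theta_i)=\lambda_i\big[-4(3s-1)(z_i-\theta_i)+O(\delta_0)\theta_i\big],$$

so $[z-\theta]\le C\delta_0$. Put $D=\tilde z-z$ and $h=\langle D,\theta\rangle$. Then

$$\dot D=Q\big[-4(3\bar s-1)D-12(\bar s-s)z+8(\bar u-u)\theta\big].$$

Here $\bar s=1+O(\delta_0)$, $\bar u-u=h+O(\eta)$ and $\bar s-s=2h+O(\eta+\delta_0\|D\|)$. Therefore

$$\dot D=-8Q(D+2h\theta-\xi),\qquad[\xi]\le C(\eta+\delta_0[D]).$$

Let $K_i(t)=8\lambda_ie^{-8\lambda_it}$, which has integral $1$. Then

$$D_i=Y_i-2\theta_i\,K_i*h,\qquad Y_i=e^{-8\lambda_it}D_i(0)+K_i*\xi_i,$$

and $[Y]\le\|D(0)\|+[\xi]$. Projecting on $\theta$ gives $h+2K*h=\langle Y,\theta\rangle$, where $K=\sum_i\theta_i^2K_i$.

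**Step 2: The resolvent.** We use a standard property of completely monotone kernels (Gripenberg et al., 1990), whose proof is short here. The Laplace transform $\hat K(p)=\sum_i8\lambda_i\theta_i^2/(p+8\lambda_i)$ is decreasing between its poles. So $1+2\hat K$ has one zero between consecutive poles and one to the left of all poles. By degree, it has no others. Hence

$$\frac1{1+2\hat K(p)}=1-\sum_j\frac{c_j}{p+p_j},\qquad c_j,p_j>0.$$

Setting $p=0$ gives $\sum_jc_j/p_j=2/3$. It follows that $\sup|h|\le\frac53[Y]$, and so

$$[D]\le5[Y]\le5\|D(0)\|+C\eta+C\delta_0[D].$$

For small $\delta_0$, the last term is absorbed. ∎

## B Analysis of the Closure

### B.1 Proof of Proposition 2

By Lemma 1, $\|z-\theta\|\le\delta_0$ after a time $T_0=CT$. If necessary we replace $\theta$ by $-\theta$, which only changes the signs of $u$, $\bar u$ and the $U_j$.

**Step 1: Lifting.** Build $E_t$, $F_t$ and $\tilde z$ from the output $(\bar u,\bar s)$ of (3.2). Differentiation shows that

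$$U_j=E_t(\sigma_j)U_j(0)+F_t(\sigma_j)P_j,\qquad S_j=E_t^2(\sigma_j)S_j(0)+2(E_tF_t)(\sigma_j)U_j(0)+F_t^2(\sigma_j)P_j.$$

Write $f^\sharp=f-\sum_jf(\sigma_j)\phi_j$, and let $f$ range over $E_t,F_t,E_t^2,E_tF_t,F_t^2$. Comparing with (3.1),

$$\Delta(t):=|\bar u-u(\tilde z)|+|\bar s-s(\tilde z)|\le C\sum_i(z_{0,i}^2+\theta_i^2)\max_f|f^\sharp(\lambda_i)|.\tag{B.1}$$

Each $f$ is entire. For a contour $\Gamma$ enclosing $\lambda$ and all the $\sigma_j$, the residue theorem gives Hermite's formula

$$f^\sharp(\lambda)=\frac{\omega(\lambda)}{2\pi\mathrm i}\oint_\Gamma\frac{f(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-\lambda)}.\tag{B.2}$$

Work on the maximal interval $[0,t_1)$ on which the solution exists and $\Delta+\|\tilde z-z\|<\delta_0$. There the drive is $T_0$-regular. The interval is nonempty, because at $t=0$ the five functions are constants and the bound of Step 2 applies.

**Step 2: Times $t\le T_0$.** Let $\Gamma$ be the circle $|\zeta|=8$, on which $|f|\le e^{CT}$. By (B.1), (B.2) and (2.1), $\Delta\le e^{(C-C_0)T}\mathrm{err}(\omega)$. Also,

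$$\|\dot{\tilde z}-\dot z\|\le C(\|\tilde z-z\|+\Delta).$$

For $C_0$ large, Grönwall's inequality gives $\Delta+\|\tilde z-z\|\le\mathrm{err}(\omega)$.

**Step 3: Times $t\ge T_0$.** For $\operatorname{Re}\zeta>0$, (A.2) gives

$$|E_t(\zeta)|\le e^{CT\operatorname{Re}\zeta},\qquad|F_t(\zeta)|\le Ce^{CT\operatorname{Re}\zeta}\,|\zeta|/\operatorname{Re}\zeta.$$

Let $\Gamma$ be the boundary of $\{|\zeta|\le8,\ |\arg\zeta|\le\frac\pi2-\psi\}$. On its two segments, $\operatorname{Re}\zeta\le4/T$, so $|f/\omega|\le C/(c_0\psi^2)$. For $C_0$ large, the same bound holds on its arc. Moreover, $\oint_\Gamma|d\zeta|/|\zeta-\lambda|\le C\log(e/\lambda)$ for $0<\lambda\le1$.

Summing (B.1) over dyadic ranges of $\lambda_i$ with (2.1), we get $\Delta\le C\,\mathrm{err}(\omega)/(c_0\psi^2)$. Lemma 3 gives a bound of the same form for $\|\tilde z-z\|$.

**Step 4: Conclusion.** If the constant in the definition of $\eta$ is large, then $\Delta+\|\tilde z-z\|\le c\eta\le\delta_0/2$ on $[0,t_1)$, with $c$ as small as we wish. Given a bounded drive, (3.2) is linear and cannot blow up. So $t_1=\infty$. Finally, $|\bar u-u|+|\bar s-s|\le\Delta+C\|\tilde z-z\|\le\eta$. ∎

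### B.2 Ganelius nodes

Fix $b\in(0,1]$; constants in this subsection may depend on $b$. For an integer $m\ge2$, put

$$\ell_m=\pi\sqrt{bm},\qquad\nu(t)=e^{-\pi(\sqrt m-\sqrt t)/\sqrt b},\qquad\nu_j=\nu(j),$$

$$R_j(\lambda)=\frac{\nu_j-\lambda}{\nu_j+\lambda},\qquad B_j=\prod_{1\le i\le m,\ i\ne j}R_i.$$

We use three elementary facts.

- Consecutive nodes satisfy $\log(\nu_{j+1}/\nu_j)\ge m^{-1/2}$. In particular, $\sum_{j=1}^m\nu_j\le2\sqrt m$.
- On a ray at angle $\psi\le1/2$ from the imaginary axis, $|R_j|^{\pm2}\le(1+\sin\psi)/(1-\sin\psi)$.
- For $0<x\le1$,

$$\#\{1\le j\le m:\nu_j\ge x\}=\frac{\Psi(\ell_m,\,b\log(1/x))}{\pi^2b}+O(1).\tag{B.3}$$

Note also that both partial derivatives of $\Psi(x,y)$ lie in $[0,2x]$. The next lemma is a two-sided form of Ganelius's estimate.

**Lemma 4.** *Let $\lambda=\nu(t)$ with $0\le t\le m$, and let $j\in\{1,\dots,m\}$ be nearest to $t$. Then*

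$$|B_j(\lambda)|=e^{-\ell_m}\lambda^{-b}\exp\big(O(\log m+\sqrt m\,\lambda)\big).$$

*Proof.* Let

$$G(x)=\log\coth(|x|/2)=2\sum_{n\text{ odd}}e^{-n|x|}/n.$$

Then $\int_{\mathbb R}G=\pi^2/2$, and $G(x+x')\le e^{-x}G(x')$ for $x,x'>0$. Put $y(r)=\pi\sqrt{r/b}$ and $\varphi(r)=G(y(r)-y(t))$, so that $-\log|B_j(\lambda)|=\sum_{i\ne j}\varphi(i)$.

On $[0,m]$, the function $\varphi$ is monotone on each side of $t$, and $\varphi(r)\le\log(1+2\sqrt m/|r-t|)$. Since $|i-t|\ge1/2$ for $i\ne j$,

$$\sum_{i\ne j}\varphi(i)=\int_0^m\varphi+O(\log m)=\frac{2b}{\pi^2}\int_0^{y(m)}x\,G(x-y(t))\,dx+O(\log m).$$

Over all of $\mathbb R$, the last integral equals $y(t)\pi^2/2$. The range $x<0$ contributes $O(1)$. The range $x>y(m)$ contributes $O(y(m)e^{y(t)-y(m)})=O(\sqrt m\,\lambda)$. Finally, $e^{-by(t)}=e^{-\ell_m}\lambda^{-b}$. ∎

### B.3 Proof of Theorem 2

Take $b=\beta$ and $k=\lceil C(\sqrt m+T)\rceil$ with $C$ large. Set

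$$\omega(\lambda)=\prod_{j:\ \nu_j\ge\lambda_d/m}R_j(\lambda)\ \prod_{l=1}^k\Big(1-\frac\lambda{1+l/k}\Big).$$

**Step 1: Contour conditions.** Let $\psi=1/(2(m+k))$. On the rays, every factor has modulus at least $e^{-C\psi}$, so $|\omega|\ge c$. On $|\zeta|=8$, we have $|R_j|\ge e^{-\nu_j}$, so $|\omega|\ge3^ke^{-2\sqrt m}\ge e^{C_0T}$.

**Step 2: Size on the spectrum.** On $[\lambda_d,1]$, the product of the omitted factors $|R_j|$ is at least $(\frac{m-1}{m+1})^m\ge c$. The polynomial factor is at most $e^{-k\lambda/2}$, which cancels the term $O(\sqrt m\,\lambda)$ of Lemma 4. Hence

$$|\omega(\lambda)|\le\min\big(1,\ m^Ce^{-\ell_m}\lambda^{-\beta}\big)\qquad(\lambda_d\le\lambda\le1).$$

For $\lambda<\nu_0$ this just says $|\omega|\le1$. Summing over dyadic ranges gives $\mathrm{err}(\omega)\le m^Ce^{-\ell_m}$. By Proposition 2, the error of (3.2) is at most $(m+T)^Ce^{-\ell_m}$, whenever this is at most $1$.

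**Step 3: Counting.** Choose the least $m$ for which this bound is at most $\varepsilon$. Then $\ell_m=\ell+O(\log(\ell+T))$. Since $\beta\log(1/\lambda_d)=(a-1)\log d+O(1)$, (B.3) gives

$$M=\tfrac12N_\star+O\big(\ell_m\log(\ell+T)\big)+k=\tfrac12N_\star+O(\ell\log\ell+T).\qquad∎$$

## C Lower Bound for Arbitrary Statistics

Constants in this section may also depend on $T$ and $r$.

### C.1 What the curve reveals

**Lemma 5 (From curves to spectral measures).** *Let $w_0,w_0'\in\mathcal W_T$, and suppose their curves $(u,s)$ differ by at most $\varepsilon$ at all times. Define*

$$\mu_1=\sum_i(z_{0,i}-z_{0,i}')\,\theta_i\,\delta_{\lambda_i},\qquad\mu_2=\sum_i(z_{0,i}^2-z_{0,i}'^2)\,\delta_{\lambda_i}.$$

*Then $\|\hat\mu_1\|_\infty\le C\varepsilon$ and $\|\hat\mu_2\|_\infty\le C\varepsilon\ell^2$.*

*Proof.* Drive $z_0'$ by the curve of $z_0$. By Lemma 2, the result stays within $C\varepsilon$ of the true trajectory of $z_0'$. Its overlap and energy are therefore within $C\varepsilon$ of $u(t)$ and $s(t)$. Subtracting the two instances of (3.1), which share the same drive, gives

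$$|\hat\mu_1(\tau(t))|\le C\varepsilon,\qquad\Big|\hat\mu_2(2\tau(t))-16\int_0^tu(t')\,\hat\mu_1'\big(2\tau(t)-\tau(t')\big)\,dt'\Big|\le C\varepsilon.\tag{C.1}$$

Since $\tau$ takes every value in $[0,\infty)$, the first claim follows.

The function $\hat\mu_1$ is entire and bounded by $C$ on $\operatorname{Re}x\ge-1$. Fix $x\ge0$. On $[x,\,x+\frac{1+x}2]$, the Taylor polynomial of $\hat\mu_1$ at $x$ of degree $n=\lceil2\ell\rceil$ is within $C2^{-n}$ of $\hat\mu_1$. So it is bounded by $C\varepsilon$ there. Markov's inequality states that $\max_I|P'|\le2n^2|I|^{-1}\max_I|P|$ for polynomials $P$ of degree at most $n$. It gives

$$|\hat\mu_1'(x)|\le C\varepsilon\ell^2/(1+x).$$

Now let $t$ be the first time at which $\tau(t)=x$. By (A.2), $t\le C(1+x)$. Also, $2\tau(t)-\tau(t')\ge x$ for $t'\le t$. So the integral in (C.1) is $O(\varepsilon\ell^2)$. ∎

**Lemma 6 (From transforms to bands).** *Use the nodes of Section B.2 with $m$ large. Let $0<\kappa\le m^{-2}$, $\mathcal J\subset\{j\ge1:\nu_j\le1/m\}$ and $\Lambda_j=[\nu_j,(1+\kappa)\nu_j]$. Let $\mu$ be supported on $\bigcup_{j\in\mathcal J}\Lambda_j$, with $|\mu|(\Lambda_j)\le V\nu_j^b$ for all $j\in\mathcal J$. Then*

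$$|\mu(\Lambda_j)|\le m^{C_1}\nu_j^b\big(e^{\ell_m}\|\hat\mu\|_\infty+\kappa V\big)\qquad(j\in\mathcal J),$$

*where $C_1$ depends only on $b$.*

*Proof.* **Step 1: Testing against $B_j$.** Let $\Gamma$ be the boundary of

$$\{\nu_0/m\le|\zeta|\le m,\ \ |\arg(-\zeta)|\le\tfrac\pi2-\tfrac1m\}.$$

It encloses all poles of $B_j$. On $\Gamma$, each $|R_i|\le1+C/m$, so $|B_j|\le C$. For $\lambda>0$,

$$B_j(\lambda)=B_j(\infty)+\frac1{2\pi\mathrm i}\oint_\Gamma\frac{B_j(\zeta)}{\lambda-\zeta}\,d\zeta.$$

For $\zeta\in\Gamma$,

$$\Big|\int\frac{d\mu(\lambda)}{\lambda-\zeta}\Big|=\Big|\int_0^\infty e^{\zeta x}\hat\mu(x)\,dx\Big|\le\frac{Cm}{|\zeta|}\|\hat\mu\|_\infty.$$

Since $|B_j(\infty)|=1$ and $\oint_\Gamma|d\zeta|/|\zeta|\le C\sqrt m$, we obtain $|\int B_j\,d\mu|\le Cm^{3/2}\|\hat\mu\|_\infty$.

**Step 2: Isolating one band.** Let $\lambda\in\Lambda_i$ with $i\in\mathcal J$. Then $\lambda=\nu(t)$ with $0\le t-i\le C\kappa\sqrt m$, so Lemma 4 gives

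$$|B_i(\lambda)|=m^{O(1)}e^{-\ell_m}\nu_i^{-b}.$$

Moreover, $|R_i(\lambda)|\le\kappa$. For $l\ne i$, the separation of the nodes gives $|R_l(\lambda)|\ge c/\sqrt m$ and $|\lambda R_l'(\lambda)/R_l(\lambda)|\le2\sqrt m$.

Put $f=B_j/B_j(\nu_j)$. Using $B_j=B_iR_i/R_j$, we get

$$|f-1|\le Cm^{3/2}\kappa\ \text{ on }\Lambda_j,\qquad|f|\le m^C\kappa\,(\nu_j/\nu_i)^b\ \text{ on }\Lambda_i\quad(i\ne j).$$

Thus $|\mu(\Lambda_j)-\int f\,d\mu|\le m^C\kappa V\nu_j^b$, and Step 1 bounds $\int f\,d\mu$. ∎

### C.2 Proof of Theorem 1

We may assume that $\ell$ is large. Take $b=\beta$ for part 1 and $b=(1+\beta)/2$ for part 2.

**Step 1: Bands.** Put $\kappa=m^{-2C_1-6}$, where $m$ is the largest integer with $e^{\ell_m}\varepsilon\ell^2\le m^{-2C_1-6}$. Then $\ell_m=\ell-O(\log\ell)$. Let $\mathcal J=\{j\ge1:\lambda_d\le\nu_j\le\kappa^{2a}\}$. By (B.3),

$$|\mathcal J|\ge\frac{\Psi(\ell,\,ab\log d)}{\pi^2b}-C\ell\log\ell.\tag{C.2}$$

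For $j\in\mathcal J$, let $I_j=\{i:\lambda_i\in\Lambda_j\}$. Its elements are of order $i_j=(H\nu_j)^{-1/a}$, where $c\kappa^{-2}\le i_j\le d$. Its size is of order $\kappa i_j\ge c\sqrt{i_j}$. So Assumption 1 applies to $I_j$, and with (2.1) it gives

$$c\kappa\,\nu_j^\beta\le\|\theta_{I_j}\|^2\le C\nu_j^\beta.\tag{C.3}$$

**Step 2: A cube of initial states.** Let $\bar w$ be the center of the ball, and $\bar z=Q^{1/2}\bar w$. Write

$$\bar z_{I_j}=p_j\vartheta_j+q_jv_j,\qquad\vartheta_j=\theta_{I_j}/\|\theta_{I_j}\|,$$

where $q_j\ge0$ and $v_j$ is a unit vector on $I_j$ orthogonal to $\vartheta_j$. By (2.1), $|p_j|\le C\nu_j^{\beta/2}$.

Put $r_j=\nu_j^{\beta/2}/m$. For $(x,y)\in[-1,1]^{2|\mathcal J|}$, let $z_0(x,y)$ equal $\bar z$ outside the sets $I_j$, and on $I_j$ let it equal

$$(p_j+r_jx_j)\,\vartheta_j+\sqrt{q_j^2+r_j^2(1+y_j)}\ v_j.$$

The corresponding $w_0$ satisfies $\|(w_0-\bar w)_{I_j}\|^2\le3r_j^2/\nu_j\le Cm^{-2}\min I_j$. There are at most $m$ bands, so $|w_0-\bar w|_{\rm av}^2\le C/m$. Hence all these states lie in $\mathcal W$.

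**Step 3: Antipodal points.** Suppose (2.3) holds with $n<2|\mathcal J|$. The Borsuk–Ulam theorem says that a continuous map from $\mathbb S^q$ to $\mathbb R^n$, with $n\le q$, takes the same value at some antipodal pair. So there is a point $(x,y)$ on the boundary of the cube such that the states indexed by $\pm(x,y)$ have the same statistics. Their curves differ by at most $2\varepsilon$.

For this pair, $\mu_1$ and $\mu_2$ are supported on the bands, and

$$\mu_1(\Lambda_j)=2r_jx_j\|\theta_{I_j}\|,\qquad\mu_2(\Lambda_j)=4p_jr_jx_j+2r_j^2y_j.$$

By (2.1), Lemma 6 applies with $V=C$. Together with Lemma 5 and the choice of $m$, it bounds both quantities by $Cm^{C_1}\kappa\nu_j^\beta$. Using (C.3),

$$|x_j|\le Cm^{C_1+1}\sqrt\kappa=C/m^2,\qquad|y_j|\le Cm|x_j|+Cm^{C_1+2}\kappa\le C/m.$$

This is impossible on the boundary of the cube. So $N(\varepsilon,\mathcal W)\ge2|\mathcal J|$, and (C.2) proves part 1.

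**Step 4: Spherical caps.** Let $\bar w$ be the center of the cap, and put

$$h(x)=\frac1m\sum_{j\in\mathcal J}x_j\frac{w^\star_{I_j}}{\|w^\star_{I_j}\|},\qquad w_0(x)=\sqrt{1-\|h(x)\|^2}\ \bar w+h(x).$$

Restrict $x$ to the set where $\max_j|x_j|=1$ and $\langle h(x),\bar w\rangle=0$. Since $\|h(x)\|\le m^{-1/2}$, the state $w_0(x)$ lies in the cap.

If $n<|\mathcal J|-1$, some pair $\pm x$ has the same statistics. For this pair, $\mu_1$ has constant sign on each $\Lambda_j$, with mass of order $|x_j|m^{-1}\sqrt{\nu_j}\,\|\theta_{I_j}\|$. By (C.3), Lemma 6 applies with $b=(1+\beta)/2$ and $V=C$. As before, $|x_j|\le C/m^2$ for every $j$, a contradiction. Since $ab=a-\frac12$, (C.2) proves part 2. ∎

## D Analysis of the Moment Hierarchy

Constants in this section may also depend on $T$. Note that $\chi=(a+2)\beta$.

### D.1 Lower bound in Theorem 3

**Step 1: Bands.** Put $\gamma=c_1k^{-a-2}(\log k)^{-a}$, and consider the rescaled measure $\mu^\star=\sum_i\theta_i^2\delta_{\lambda_i/\gamma}$. Define

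$$X_l=\big[\tfrac l{10},\tfrac l{10}+\tfrac1{20}\big]\quad(1\le l\le4),\qquad Y_j=\big[j^2,(j+\tfrac12)^2\big]\quad(1\le j\le k).$$

The condition on $d$ ensures $\lambda_d\le\gamma/10$. The indices $i$ with $\lambda_i/\gamma\in Y_j$ form an interval of length of order $\gamma^{-1/a}j^{-1-2/a}\ge c_1^{-1/a}\log k$. For a small constant $c_1$, Assumption 1 therefore applies to every band. It gives

$$\mu^\star(X_l)\ge c\gamma^\beta,\qquad\mu^\star(Y_j)\ge c\gamma^\beta j^{1-2/a}\ge c\gamma^\beta/j.\tag{D.1}$$

**Step 2: Divided differences.** Choose any $x_l\in X_l$ and $y_j\in Y_j$, and set

$$\Omega(x)=\prod_{l\le4}(x-x_l)\prod_{j\le k}(1-x/y_j).$$

The measure with weight $1/\Omega'$ at each root of $\Omega$ is a multiple of a divided difference on $k+4$ points. It annihilates polynomials of degree at most $k+2$. Its weights at the $x_l$ lie between $c$ and $C$ in modulus, and the weight at $x_1$ is negative.

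To bound the weight at $y_j$, we use the identities

$$\prod_{i>n}\Big(1-\frac{n^2}{i^2}\Big)=\binom{2n}n^{-1},\qquad\prod_{i=1}^{n-1}\Big(\frac{n^2}{i^2}-1\Big)=\frac12\binom{2n}n.$$

For $i\ge j+2$, we have $|1-y_j/y_i|\ge1-(j+1)^2/i^2$. For $i\le j-2$, we have $|1-y_j/y_i|\ge j^2/(i+1)^2-1$. By the identities, the product of all these factors is at least $1/(8j^2)$. The factors with $i=j\pm1$ are each at least $c/j$. Hence

$$|\Omega'(y_j)|\ge(y_j/2)^4\cdot y_j^{-1}\cdot cj^{-4}\ge cj^2.$$

**Step 3: Averaging.** Draw the nodes independently from the normalized restrictions of $\mu^\star$ to their bands. Let $\mu$ be the expectation of the measure in Step 2. It annihilates the same polynomials, has total variation at most $C$, and satisfies $\mu(X_1)\le-c$. By (D.1), its density $\varphi=d\mu/d\mu^\star$ is bounded by $C\gamma^{-\beta}$.

By the Weierstrass theorem, there is a fixed polynomial $P$ such that $P(e^{-x})$ is as close as we wish to $1$ on $X_1$ and to $0$ on $[\frac15,\infty)$. Then $|\int P(e^{-x})\,d\mu|\ge c$. This integral is a fixed linear combination of values of $\hat\mu$, so $\|\hat\mu\|_\infty\ge c$.

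**Step 4: Two states with the same moments.** Put $h_i=c_2\gamma^\beta\varphi(\lambda_i/\gamma)\,w_i^\star$, with $c_2$ so small that $|h|_{\rm av}\le1/10$. Then $w^\star\pm h\in\mathcal W_T$. Moreover, $h^\top Q^nw^\star=0$ for $1\le n\le k$, so the two states have the same $u^{(n)}$ and the same $s^{(n)}$.

For this pair, $\|\hat\mu_1\|_\infty=2c_2\gamma^\beta\|\hat\mu\|_\infty\ge c\gamma^\beta$. By Lemma 5, their curves differ by at least $c\gamma^\beta$ at some time. Hence $\mathcal E_k\ge c\gamma^\beta\ge ck^{-\chi}(\log k)^{1-a}$. ∎

### D.2 Upper bound in Theorem 3

Now put $\gamma=\lambda_k/k^2$. For odd $n$, define a polynomial $D_n$ of degree $(n-1)/2$ by

$$D_n(\lambda_k\sin^2\alpha)=\frac{\sin n\alpha}{n\sin\alpha},$$

and set

$$\omega(\lambda)=D_{2k+1}(\lambda)\,D_{2k+3}(\lambda)\prod_{i\le k}(1-\lambda/\lambda_i).$$

This polynomial has $3k+1$ roots in $(0,1]$. They are simple, because $2k+1$ and $2k+3$ are coprime and the roots of each $D_n$ lie below $\lambda_k$. The system (3.2) therefore uses only the first $3k+1$ levels of the hierarchy.

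**Step 1: Size on the spectrum.** We have $\omega(\lambda_i)=0$ for $i\le k$, and $|\omega(\lambda)|\le\min(1,\gamma/\lambda)$ on $(0,\lambda_k]$. Since $\beta<1$,

$$\mathrm{err}(\omega)\le C\gamma^\beta\log(1/\gamma)\le Ck^{-\chi}\log k.$$

**Step 2: Contour conditions.** On $|\zeta|=8$, we have $|\omega|\ge7^{3k}\ge e^{C_0T}$. Next, let $\zeta$ lie on one of the rays, with $\psi\le1/4$. For a root $\sigma$, put $x=|\zeta|/\sigma$. Then

$$|1-\zeta/\sigma|^2=1-2x\sin\psi+x^2\ \ge\ \begin{cases}3/2,&x\ge1,\\ e^{-4\psi x},&x\le1.\end{cases}$$

The $j$-th root of $D_{2k+1}$ or $D_{2k+3}$ is of order $\gamma j^2$, and the other $k$ roots are at least $\gamma k^2$. With $q=\min(k,\sqrt{|\zeta|/\gamma})$, it follows that

$$\#\{\sigma\le|\zeta|\}\ge cq-1,\qquad\sum_\sigma\min(1,|\zeta|/\sigma)\le Cq.$$

Thus $2\log|\omega(\zeta)|\ge(cq-1)\log\frac32-4C\psi q$. For a small constant $\psi\le1/(4T)$, this gives $|\omega|\ge\sqrt{2/3}$ on the rays.

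Proposition 2 now yields $\mathcal E_{3k+1}\le Ck^{-\chi}\log k$. Replacing $k$ by $\lfloor(k-1)/3\rfloor$ completes the proof. ∎
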